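# Minimax Loss Functions for Contextual Pricing without Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the evaluation of a contextual pricing policy from records of posted prices and purchase decisions. Biggs, Gao and Sun (2021) found the unbiased loss function with the smallest worst-case variance when prices are discrete and every price is offered with positive probability. We solve their robust problem for every bias budget, for discrete or continuous prices, and for every historical policy. Their solution is the case of zero bias. When nothing is known about demand except monotonicity, the optimal weights are the slopes of a taut string. With the budget chosen by a scalar equation, the worst-case root mean squared error is at most twice that of the best possible estimator, at every sample size. We also express the minimax error, up to absolute constants, directly in terms of the two policies. On some instances the mean squared error is $O(1/n)$, while that of unbiased and clipped estimators stays bounded away from zero.

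## 1 Introduction

Before a seller adopts a new pricing policy, it would like to know how much the policy will earn. The available evidence is usually a sales log, which shows the price each customer saw and whether they bought. A loss function turns each record into a number whose average estimates the negative revenue of the new policy.

Biggs et al. (2021) describe a class of unbiased loss functions for this task. Their Theorem 1 selects the one with the smallest worst-case conditional variance when each purchase probability lies in a known interval. The answer is a doubly robust estimator whose demand plug-in is the point of each interval closest to $1/2$.

That result needs a finite price ladder and overlap, and it compares unbiased loss functions only. Unbiasedness forces inverse propensity weights, so rarely offered prices can dominate the error. It also wastes information, because a customer who buys at one price would have bought at any lower price. We remove these three restrictions. Our contributions are as follows:

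- We find the exact trade-off between worst-case bias and worst-case variance (Theorem 1). The optimal weights solve a least squares problem with explicit total variation constraints. When the demand bounds are uninformative, a taut string gives the solution (Theorem 2).
- We show that one of these loss functions is within a factor of $2$ of the minimax root mean squared error over **all** estimators (Theorem 3). The factor tends to $1$ when either bias or variance dominates. The factor of $2$ also holds for convex uncertainty sets that link customers together.
- We determine the minimax error under monotonicity, up to absolute constants, for every pair of historical and target policies (Theorem 4). What matters is the coverage of price intervals rather than of individual prices.
- We identify when the solution reduces to weight clipping, and we give a generalization bound that needs neither clipping nor overlap (Proposition 1 and Theorem 5).

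## 2 Related Literature

The closest follow-up to Biggs et al. (2021) is Elmachtoub et al. (2023), who build on Kallus (2018) and minimize worst-case mean squared error over a kernel ball of revenue functions. Their inner problem is an indefinite quadratic program, and their convergence guarantee assumes overlap. Xu et al. (2026) study offline pricing under overlap and smoothness. Without overlap, bounds can be obtained from monotonicity (Manski, 1997; Bian et al., 2024) or from smoothness (Khan et al., 2023). Our aim is the optimal estimator for a given historical policy and sample size.

For rewards with no structure across actions, Wang et al. (2017) and Ma et al. (2022) give minimax results and study estimators that discard large weights. Su et al. (2020) shrink or clip the weights. Aronow and Lopatto (2026) show that midpoint centering is minimax among all unbiased estimators of a bounded finite-population total. Our Corollary 1 uses Bessel's inequality in the same spirit. Ishihara et al. (2025) and Hull (2026) obtain exact results within affine classes for regression discontinuity designs and randomized experiments.

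Affine estimators of linear functionals are known to be nearly minimax over convex sets (Donoho, 1994; Juditsky and Nemirovski, 2009; Polyanskiy and Wu, 2021). We borrow their duality between an estimator and a hard pair of distributions, which also appears in work on balancing weights (Bruns-Smith and Feller, 2022). Donoho's factor of $1.25$ in squared error is for Gaussian noise. For general i.i.d. observations, Polyanskiy and Wu obtain the factor $(1+\sqrt e)^2\approx7.02$, with an estimator defined implicitly. For binary outcomes we obtain the factor $4$, allow heterogeneous customers, and identify the estimator.

The equivalence of taut strings and total variation denoising is classical (Mammen and van de Geer, 1997; Davies and Kovac, 2001). There the string smooths observed responses. Here it is computed from the two policies before any response is seen.

## 3 Problem Formulation

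### 3.1 Observational Data, Demand Curves, and Assumptions

Prices lie in a compact set $\mathcal P\subset[0,\infty)$, such as an interval or a ladder $p_1<\dots<p_m$. We condition on the customer features $X_1,\dots,X_n$ throughout. Customer $i$ sees a price $P_i$ drawn from the known distribution $\mu_i=\pi_0(\cdot|X_i)$, and $Y_i\in\{0,1\}$ records a purchase. Let $q_i(p)$ be the probability that this customer would buy at price $p$.

**Assumption 1** (Ignorability). The pairs $(P_i,Y_i)$ are independent, and $\mathbb P(Y_i=1\mid P_i=p)=q_i(p)$.

For a target policy $\pi$, define the revenue measure $a_i(dp)=p\,\pi(dp|X_i)$. For a tuple of functions $f=(f_1,\dots,f_n)$, write
$$\mu(f)=\frac1n\sum_i\int f_i\,d\mu_i,\qquad a(f)=\frac1n\sum_i\int f_i\,da_i .$$
We estimate the expected revenue $\theta(q)=a(q)$. No relation between $a_i$ and $\mu_i$ is assumed.

**Assumption 2** (Uncertainty set). The tuple $q$ lies in a known convex set $\mathcal Q$ of tuples of measurable $[0,1]$-valued functions. Every sequence in $\mathcal Q$ has a subsequence converging pointwise to a member of $\mathcal Q$.

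If customers buy according to their valuations, demand is nonincreasing. Every nonincreasing curve can arise when ties between price and valuation may be broken either way.

**Definition 1.** *Bands and boxes:* Given $0\le b\le u\le1$, a *band* is a nonempty set $\{q\text{ nonincreasing}:b\le q\le u\}$. The *full band* has $b=0$ and $u=1$. On a ladder, a *box* is the set $\{q:b\le q\le u\}$. We call $\mathcal Q$ *separable* if it is a product of bands or boxes, one for each customer.

Separable sets satisfy Assumption 2 by Helly's selection theorem. Boxes are the uncertainty sets of Biggs et al. (2021), after dividing their bounds by the propensities. For a band, we always replace $b(p)$ by $\sup_{p'\ge p}b(p')$ and $u(p)$ by $\inf_{p'\le p}u(p')$. This preserves the set and makes both bounds nonincreasing.

Let $\mathcal H=\{(q-q')/2:q,q'\in\mathcal Q\}$. For separable $\mathcal Q$, put
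$$q^\circ=\operatorname{median}(b,\tfrac12,u)\in\mathcal Q,\qquad \sigma^2=q^\circ(1-q^\circ).$$
Checking the three cases of the median gives, for $q\in\mathcal Q$ and $h\in\mathcal H$,
$$(1-2q^\circ)(q-q^\circ)\le0,\quad q\le2q^\circ,\quad 1-q\le2(1-q^\circ),\quad |h|\le2\sigma^2. \tag{1}$$
We use the convention $0/0=0$ and set all weights to zero where $\sigma=0$.

### 3.2 Bias and Variance of a Loss Function

To avoid minus signs, we work with the *score* $g(P,Y)$, the negative of the loss. Its *weight* is $w(p)=g(p,1)-g(p,0)$. Define the nonnegative convex function
$$\beta(w)=\sup_{h\in\mathcal H}\{a(h)-\mu(wh)\}.$$

**Lemma 1.** Let $w$ be bounded, and let $\hat q$ maximize $\mu(w^2q(1-q))$ over $\mathcal Q$. Let $c$ be the midpoint of the range of $a(q)-\mu(w(q-\hat q))$ over $\mathcal Q$. The estimator
$$\hat\theta_w=c+\frac1n\sum_i w_i(P_i)\big(Y_i-\hat q_i(P_i)\big)$$
has worst-case absolute bias $\beta(w)$ and worst-case variance $\mu(w^2\hat q(1-\hat q))/n$. For separable $\mathcal Q$ we may, and do, take $\hat q=q^\circ$. In that case $\mu(\sigma^2w^2)<\infty$ can replace boundedness.

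Appendix A contains the proof.

## 4 Locally Robust Estimator with a Bias Budget

We first treat one customer, so $n=1$, with a band or a box $\mathcal Q$.

**Definition 2.** *Robust formulation with bias budget $\delta\ge0$:*
$$v(\delta)=\inf_g\ \sup_{q\in\mathcal Q}\operatorname{Var}_q[g(P,Y)]\quad\text{s.t.}\quad \big|\mathbb E_q[g(P,Y)]-a(q)\big|\le\delta\ \ \forall q\in\mathcal Q. \tag{2}$$
We set $v(\delta)=\infty$ if no score is feasible.

The solution depends on which functions are half the difference of two admissible demand curves. For prices $p\le p'$, let $\mathrm{TV}_{[p,p']}(h)$ be the total variation of $h$ on $\mathcal P\cap[p,p']$, and set
$$\|h\|_{p,p'}=|h(p)|+\mathrm{TV}_{[p,p']}(h)+|h(p')|.$$

**Lemma 2.** For a band, $h\in\mathcal H$ if and only if $\|h\|_{p,p'}\le u(p)-b(p')$ for all $p\le p'$. In that case $f\pm h\in\mathcal Q$, where
$$f(p)=\sup_{p'\ge p}\big\{b(p')+|h(p')|+\mathrm{TV}_{[p,p']}(h)\big\}.$$
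For a box, the same holds with only the constraints $p=p'$ and with $f=b+|h|$.

**Theorem 1.** *Locally robust solution for every budget:*

(i) For every $\delta\ge0$,
$$v(\delta)=\min\{\mu(\sigma^2w^2):\beta(w)\le\delta\}.$$
When this is finite, the minimizer $w_\delta$ is unique $\mu$-almost everywhere, and $g=c+w_\delta(P)(Y-q^\circ(P))$ solves (2), with $c$ as in Lemma 1.

(ii) For every $\lambda>0$, the following problem has a solution $w^\lambda$:
$$\min_w\ \mu(\sigma^2w^2)-2a(\sigma^2w)\quad\text{s.t.}\quad\|\sigma^2w\|_{p,p'}\le\lambda\big(u(p)-b(p')\big)\ \ \forall p\le p'. \tag{3}$$
For a box, only the constraints $p=p'$ are imposed. Put $h=\sigma^2w^\lambda/\lambda$ and take $f$ from Lemma 2. Then $w^\lambda=w_\delta$, with
$$\delta=\beta(w^\lambda)=a(h)-\mu(w^\lambda h),\qquad c=a(f)-\mu\big(w^\lambda(f-q^\circ)\big).$$

(iii) Every budget with $\inf\beta<\delta<\beta(0)$ arises from some $\lambda$. For $\delta\ge\beta(0)$, we have $w_\delta=0$. If $v$ is finite at $\delta=\inf\beta$, then $w^\lambda\to w_\delta$ in $L^2(\sigma^2\mu)$ as $\lambda\to\infty$.

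Appendices B and C prove these results. The key step is that the curves $f\pm h$ attain the two extreme biases of $w^\lambda$, and so certify its optimality.

On a ladder with overlap, let $r_j=p_j\pi(p_j|X)/\pi_0(p_j|X)$ be the inverse propensity weights. Then (3) is the projection of $r$ onto a polytope, in the norm of $L^2(\sigma^2\mu)$. The constraints with $p=p'$ cap individual weights. The others limit oscillation over each price range according to how far demand can fall over that range.

For a box with $b<u$, the budget $\delta=0$ forces $w=r$. The optimal score is then $a(q^\circ)+r(P)(Y-q^\circ(P))$. This is the solution in Theorem 1 of Biggs et al. (2021), written in the doubly robust form of their Theorem 2.

The optimality extends beyond averages of scores. We write $v_i$, $\beta_i$ and $w_i^\lambda$ for the quantities of customer $i$.

**Corollary 1.** Let $\mathcal Q$ be separable. Consider all functions of the full sample whose bias changes by at most $2\delta_i/n$ when $q_i$ alone changes, for each $i$. Their smallest worst-case variance is $n^{-2}\sum_iv_i(\delta_i)$. When finite, it is attained by averaging the scores of Theorem 1.

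### 4.1 A Closed Form for the Full Band

Call $S\subseteq\mathcal P$ a *lower set* if its indicator is nonincreasing. The prices accepted by a customer form such a set. Every nonincreasing curve is a mixture $q=\int_0^1\mathbf 1\{q>t\}\,dt$ of these indicators. For the full band, it follows that
$$\beta(w)=\tfrac12\Big(\sup_S\nu(S)-\inf_S\nu(S)\Big),\qquad \nu(S)=a(S)-\int_Sw\,d\mu. \tag{4}$$

**Theorem 2.** *Taut string solution:* For the full band,
$$v(\delta)=\min\Big\{\frac14\int_0^1G'(t)^2dt:\ |G(\mu(S))-a(S)|\le\delta\text{ for all lower sets }S\Big\},$$
where $G$ ranges over absolutely continuous functions. Let $G$ be a minimizer, $\xi$ the quantile function of $\mu$, and $T$ uniform on $(0,1)$. An optimal score is
$$g(P,Y)=\frac{G(0)+G(1)}2+w(P)\Big(Y-\frac12\Big),\qquad w(p)=\mathbb E[G'(T)\mid\xi(T)=p].$$

To construct $G$, plot cumulative target revenue against cumulative historical probability. Place a vertical gate of half-width $\delta$ at each point, and pull a string taut through the gates with its ends free to slide vertically. The weight of a price is the slope of the string over that price's share of the horizontal axis.

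**Corollary 2.** On a ladder with overlap, set $w_0=w_{m+1}=0$. For the full band,
$$w_\delta=\arg\min_w\ \frac12\sum_{j=1}^m\pi_0(p_j|X)(w_j-r_j)^2+\delta\sum_{j=0}^m|w_{j+1}-w_j|.$$

The optimal weights are therefore the total variation denoising of the inverse propensity weights, and the penalty equals the bias budget. Both results are proved in Appendix D.

**Example 1.** *A deterministic historical policy:* Suppose the seller always charged $2$, and the target charges $1$ or $3$ with equal probability. The gates are centered at $(0,0)$, $(0,\frac12)$, $(1,\frac12)$ and $(1,2)$. The smallest feasible budget is $\frac34$, and the string then runs from $G(0)=\frac34$ to $G(1)=\frac54$. The optimal score is $\frac34+\frac12Y$. Without monotonicity, no score has worst-case bias below $1$.

## 5 Minimax Estimator

We return to $n$ customers and compare with every estimator, including biased and nonlinear ones. Define
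$$R^*=\inf_{\hat\theta}\sup_{q\in\mathcal Q}\mathbb E_q\big[(\hat\theta-\theta(q))^2\big],\qquad U=\inf_{w\text{ bounded}}\Big\{\beta(w)^2+\frac1n\max_{q\in\mathcal Q}\mu\big(w^2q(1-q)\big)\Big\}.$$
By Lemma 1, the expression in braces bounds the mean squared error of $\hat\theta_w$. It is convex in $w$, and evaluating it requires only concave maximization. Its dual has the form familiar from Donoho (1994).

**Lemma 3.** Let $N>0$. Let $\tau\ge0$ be a bounded measurable tuple such that, for some constant $C$, $|h|\le C\tau$ for all $h\in\mathcal H$. Then
$$\min_w\Big\{\beta(w)^2+\frac{\mu(\tau w^2)}N\Big\}=\max_{h\in\mathcal H}\frac{a(h)^2}{1+N\mu(h^2/\tau)}.$$
Suppose $h$ is a maximizer with $a(h)>0$. Put $J=N\mu(h^2/\tau)$ and $B=a(h)/(1+J)$. Then the bounded weight $w=NBh/\tau$ is a minimizer, with $\beta(w)=B$ and $\mu(\tau w^2)/N=B^2J$.

**Theorem 3.** *Optimality among all estimators:*

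(i) Under Assumptions 1 and 2, for every $n$ and every pair of policies,
$$U/4\le R^*\le U.$$

(ii) Suppose $\mathcal Q$ is separable and $U>0$. Then $U$ is attained by the weights $w_i^\lambda$ of Theorem 1, where $\lambda$ is the unique positive solution of
$$\lambda=\sum_{i=1}^n\beta_i(w_i^\lambda). \tag{5}$$

(iii) In case (ii), let $J$ be this estimator's worst-case variance divided by its worst-case squared bias. Then
$$R^*/U\ge\max\big\{\tfrac14,\ 1-3J^{1/2},\ 1-5J^{-1/3}\big\}.$$

The proofs are in Appendices E and F. The curves that maximize bias need not maximize variance, so the lower bound mixes the two kinds. The right side of (5) is nonincreasing in $\lambda$, so bisection finds the root.

To illustrate (iii), fix a ladder with $p_1>0$, and suppose all propensities and all widths $u-b$ are at least $\epsilon$. Then $r$ is feasible in (3) once $\lambda$ exceeds a constant. The root of (5) is therefore bounded, and the bias $\lambda/n$ is $O(1/n)$. Taking $h=\epsilon/2$ in Lemma 3 gives $U\ge(\epsilon p_1/2)^2/(1+n)$. Hence $J$ grows at least linearly, and $R^*/U\to1$.

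### 5.1 The Minimax Error in Terms of the Policies

**Definition 3.** *Interval coverage:* For $\delta>0$, let
$$\chi_i(\delta)=\sup\Big\{\sum_k\frac{a_i(I_k)^2}{\mu_i(I_k)}:\ I_k\text{ disjoint intervals with }a_i(I_k)\ge\delta\Big\}.$$
Single points count as intervals. An empty sum is $0$, and a positive number divided by $0$ is $\infty$.

**Theorem 4.** *Explicit minimax error:* If every customer has the full band, then $\Gamma/64\le R^*\le4\Gamma$, where
$$\Gamma=\inf_{\delta_1,\dots,\delta_n>0}\Big\{\Big(\frac1n\sum_i\delta_i\Big)^2+\frac1{n^2}\sum_i\chi_i(\delta_i)\Big\}.$$

**Corollary 3.** Suppose also that prices are at most $1$, and that $a_i(I)\le K\mu_i(I)^\alpha$ for all $i$ and all intervals $I$, where $0<\alpha<1$. Then $R^*=O(n^{-2\alpha/(1+\alpha)})$. The exponent is sharp, and it is attained by a pair of mutually singular policies.

Appendix G gives the proofs. For a seller, the implication is that accuracy of order $\delta$ only requires exploration in price ranges that carry target revenue of order $\delta$.

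## 6 Relationship to Off-Policy Evaluation Algorithms

### 6.1 Connection to Clipped Estimators

**Proposition 1.** On a ladder with overlap, the solution of (3) for the box $[0,1]^m$ is the clipped vector $\min(r,2\lambda)$. The solution for the full band agrees with it for every $\lambda$ if and only if $r$ is unimodal.

*Proof.* Here $\sigma^2=1/4$, so the box constraint is $|w_j|\le2\lambda$, and projecting $r$ clips it. The full band imposes the stronger constraint $\sum_{j=0}^m|w_{j+1}-w_j|\le4\lambda$, with $w_0=w_{m+1}=0$. For nonnegative $w$, this sum is at least $2\max_jw_j$, with equality exactly when $w$ is unimodal. If $r$ is unimodal, its clipped version is therefore feasible and optimal. Otherwise the clipped vector is infeasible at $2\lambda=\max_jr_j$. ∎

When $r$ has many modes, the gain can be of order $n$.

**Example 2.** *Interleaved prices:* Let $n\ge2$, $k\ge\sqrt n$, and $p_j=j/(2k)$ for $j=1,\dots,2k$. Every customer has the full band. The historical policy spreads probability $1/n$ evenly over odd $j$ and the rest evenly over even $j$. The target is uniform over odd $j$, so $a_i(\mathcal P)=1/2$. Overlap holds.

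- By Corollary 1 and Cauchy–Schwarz, every unbiased estimator has worst-case mean squared error at least $v_i(0)/n\ge1/16$. This includes all the unbiased loss functions of Biggs et al. (2021).
- Clipped, switched and shrunk estimators with a fixed plug-in ignore the outcomes at even $j$. With probability at least $1/4$, no odd price is offered, and they cannot distinguish $q\equiv0$ from $q\equiv1$. Their worst-case mean squared error is at least $1/64$.
- Moving the revenue mass of each odd price to the next even price gives weights at most $2$. By (4), the bias is at most $1/(2k)$. The estimator of Theorem 3 therefore has mean squared error at most $U\le5/(4n)$.

### 6.2 Generalization Bounds

Let $\mathcal Q$ be separable and let $\Pi$ be a finite policy class. For $0<\gamma\le1/2$, set $L=\log(2|\Pi|/\gamma)$. For each $\pi\in\Pi$, write $\theta_\pi$ for its revenue and $R^*(\pi)$ for its minimax error. Let $\hat\theta_\pi$ use the weights that attain
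$$U_L(\pi)=\min_w\big\{\beta(w)^2+L\,\mu(\sigma^2w^2)/n\big\}.$$

**Theorem 5.** For every $q\in\mathcal Q$, with probability at least $1-\gamma$,
$$|\hat\theta_\pi-\theta_\pi|\le3\sqrt{U_L(\pi)}\qquad\forall\pi\in\Pi.$$
On this event, a maximizer $\hat\pi$ of $\hat\theta_\pi-3\sqrt{U_L(\pi)}$ satisfies
$$\theta_{\hat\pi}\ge\max_{\pi\in\Pi}\Big\{\theta_\pi-12\sqrt{L\,R^*(\pi)}\Big\}.$$
Conversely, for every $\pi$ and every estimator of $\theta_\pi$, some $q\in\mathcal Q$ makes the error at least $\frac12\sqrt{U_L(\pi)}$ with probability at least $4^{-L-1}$.

Selection by a lower confidence bound follows Swaminathan and Joachims (2015). Here the regret against each policy is controlled by the smallest worst-case error with which that policy can be evaluated. The proof, in Appendix H, uses the fact that the optimal weights are automatically bounded.

## 7 Conclusion and Future Work

We solved the robust loss function problem for contextual pricing without overlap, discrete prices or unbiasedness. The demand plug-in of Biggs et al. (2021) remains optimal at every bias budget, once the bounds are made monotone. The weights change, and the resulting estimator is within a factor of $2$ of the minimax root mean squared error.

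Some questions remain. We have not determined the exact minimax constant when bias and variance are comparable. Our guarantees require an uncertainty set that contains the true demand and is fixed independently of the evaluation outcomes. The full band always qualifies under the valuation model, but adapting to narrower bands on the same data would be useful. Finally, our lower bounds concern revenue conditional on the features. With i.i.d. features, estimating population revenue adds at most $\max\mathcal P/(2\sqrt n)$ to the root mean squared error, and we have not optimized that term.

## A Proof of Lemma 1

The maximizer $\hat q$ exists by Assumption 2 and dominated convergence. The bias at $q$ is $c-[a(q)-\mu(w(q-\hat q))]$. The bracket ranges over an interval of length $2\beta(w)$ with midpoint $c$, which proves the bias claim.

Bounding each variance by a second moment gives
$$n\operatorname{Var}_q\hat\theta_w\le\mu\big(w^2\hat q(1-\hat q)\big)+\mu\big(w^2(1-2\hat q)(q-\hat q)\big),$$
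with equality at $q=\hat q$. The last term is the derivative of the maximized objective at $\hat q$ in the direction $q-\hat q$, so it is nonpositive.

For separable $\mathcal Q$ and $\hat q=q^\circ$, its integrand is nonpositive by (1). Also by (1), each customer's law under $q$ has density at most $2$ with respect to the law under $q^\circ$. All the integrals therefore converge when $\mu(\sigma^2w^2)<\infty$. ∎

## B Proof of Lemma 2

Suppose $h=(q-q')/2$ with $q,q'$ in the band, and put $\bar q=(q+q')/2$. For $p\le p'$,
$$|h(p)|\le u(p)-\bar q(p),\qquad \mathrm{TV}_{[p,p']}(h)\le\bar q(p)-\bar q(p'),\qquad |h(p')|\le\bar q(p')-b(p').$$
Adding these gives the constraint.

Conversely, the constraints imply $f\le u-|h|$. Taking $p'=p$ in the supremum gives $f\ge b+|h|$. For $p\le p''$, additivity of total variation gives
$$f(p)\ge f(p'')+\mathrm{TV}_{[p,p'']}(h)\ge f(p'')+|h(p)-h(p'')|.$$
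Thus $f\pm h$ are nonincreasing and lie between $b$ and $u$. For a box, only the pointwise inequalities are needed. ∎

## C Proofs of Theorem 1 and Corollary 1

Write $\|w\|^2=\mu(\sigma^2w^2)$, and regard $\beta$ as a function on $L^2(\sigma^2\mu)$. It is convex and, by (1), continuous.

*Part (i).* A nonempty set $\{\beta\le\delta\}$ is closed and convex, so it has a unique element of least norm. Lemma 1 shows that the corresponding score is feasible and has worst-case variance $\|w_\delta\|^2$.

Conversely, any score can be written as $g=g_0(P)+w(P)(Y-q^\circ(P))$, where $w$ is its weight. Conditioning on $P$ gives $\operatorname{Var}_{q^\circ}g\ge\|w\|^2$. If this variance is finite, then $\mathbb E_qg-\mathbb E_{q'}g=\mu(w(q-q'))$, so the bias ranges over an interval of length $2\beta(w)$. Consequently,
$$\text{if the bias of $g$ varies by at most }2\delta,\text{ then }\operatorname{Var}_{q^\circ}g\ge\min\{\|w\|^2:\beta(w)\le\delta\}. \tag{6}$$
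This proves (i).

*Part (ii).* By Lemma 2, the substitution $h=\sigma^2w/\lambda$ turns (3) into
$$\max_{h\in\mathcal H}\ a(h)-\frac\lambda2\mu(h^2/\sigma^2).$$
Since $h^2/\sigma^2\le1$, a maximizer $h$ exists by Assumption 2 and dominated convergence. With $w^\lambda=\lambda h/\sigma^2$, the necessary and sufficient first-order condition is
$$a(h'-h)-\mu\big(w^\lambda(h'-h)\big)\le0\qquad\forall h'\in\mathcal H. \tag{7}$$
Hence $\beta(w^\lambda)=a(h)-\mu(w^\lambda h)$. For any $w$, we then have
$$\beta(w)\ge\beta(w^\lambda)-\mu\big((w-w^\lambda)h\big),$$
$$\|w\|^2=\|w^\lambda\|^2+2\lambda\mu\big((w-w^\lambda)h\big)+\|w-w^\lambda\|^2.$$
Combining these gives
$$\|w\|^2+2\lambda\beta(w)\ge\|w^\lambda\|^2+2\lambda\beta(w^\lambda)+\|w-w^\lambda\|^2. \tag{8}$$
Thus $w^\lambda=w_\delta$ for $\delta=\beta(w^\lambda)$.

The affine function $a(q)-\mu(w^\lambda(q-q^\circ))$ differs by $2\beta(w^\lambda)$ between $q=f+h$ and $q=f-h$. These curves therefore attain its extremes, and its midpoint is the value at $f$.

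*Part (iii).* The function $v$ is convex and is finite above $\inf\beta$. For $\inf\beta<\delta<\beta(0)$ we have $v(\delta)>0=v(\beta(0))$, so $v$ has a subgradient $-2\lambda<0$ at $\delta$. For every $w$,
$$\|w\|^2+2\lambda\beta(w)\ge v(\delta)+2\lambda\delta\ge\|w_\delta\|^2+2\lambda\beta(w_\delta).$$
Taking $w=w_\delta$ gives $\beta(w_\delta)=\delta$, and (8) gives $w_\delta=w^\lambda$. The case $\delta\ge\beta(0)$ is immediate.

For $\delta=\inf\beta$, apply (8) with $w=w_\delta$. It shows that $\beta(w^\lambda)\to\delta$ and that $\|w_\delta-w^\lambda\|^2\le\|w_\delta\|^2-\|w^\lambda\|^2$. Every weak limit point of the bounded family $w^\lambda$ satisfies $\beta\le\delta$, so $\liminf\|w^\lambda\|\ge\|w_\delta\|$. Convergence follows. ∎

*Corollary 1.* Let $\hat\theta$ be an estimator in the stated class with finite variance under $q^\circ$. Put $g_i=n\,\mathbb E_{q^\circ}[\hat\theta\mid P_i,Y_i]$. If $q$ differs from $q^\circ$ only for customer $i$, then $\mathbb E_q\hat\theta=\mathbb E_{q_i}g_i/n$. The bias of $g_i$ therefore varies by at most $2\delta_i$.

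The centered variables $g_i/n$ are projections of the centered estimator onto mutually orthogonal subspaces. Bessel's inequality and (6) give
$$\operatorname{Var}_{q^\circ}\hat\theta\ge n^{-2}\sum_i\operatorname{Var}_{q^\circ}g_i\ge n^{-2}\sum_iv_i(\delta_i).$$
The average of the optimal scores belongs to the class and attains this bound. ∎

## D Proofs of Theorem 2 and Corollary 2

For a lower set $S$, the set $\{t:\xi(t)\in S\}$ is an initial interval of $(0,1)$ with length $\mu(S)$. Given the optimal score $g=c+w(P)(Y-\frac12)$ of Theorem 1, define
$$G(t)=c-\frac{\mu(w)}2+\int_0^tw(\xi(z))\,dz.$$
Then $G(\mu(S))=\mathbb E_{\mathbf 1_S}g$, so $G$ is feasible. Also $\int G'^2=\mu(w^2)=4v(\delta)$.

Conversely, take a feasible $G$ with $\int G'^2<\infty$, and define $w$ and $g$ as in the theorem. Then $\int_Sw\,d\mu=G(\mu(S))-G(0)$, so $\mathbb E_{\mathbf 1_S}g=G(\mu(S))$. The absolute bias is at most $\delta$ at each $\mathbf 1_S$, and hence at every mixture of these curves. The variance is at most $\mu(w^2)/4$, which is at most $\frac14\int G'^2$ by Jensen's inequality. ∎

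*Corollary 2.* Pad all vectors with zeros at indices $0$ and $m+1$, and let $D(h)=\sum_{j=0}^m|h_{j+1}-h_j|$. Lemma 2 gives $\mathcal H=\{h:D(h)\le1\}$.

The optimality conditions for the denoised vector $w$ provide $z_0,\dots,z_m\in[-1,1]$ with
$$\pi_0(p_j|X)(r_j-w_j)=\delta(z_{j-1}-z_j),\qquad z_j(w_{j+1}-w_j)=|w_{j+1}-w_j|.$$
Summation by parts gives $a(h)-\mu(wh)=\delta\sum_jz_j(h_{j+1}-h_j)$ for every $h$. Hence $\beta(w)\le\delta$ and $a(w)-\mu(w^2)=\delta D(w)$.

If $\beta(\tilde w)\le\delta$, then $a(w)-\mu(\tilde ww)\le\delta D(w)$. It follows that $\mu(\tilde ww)\ge\mu(w^2)$, and Cauchy–Schwarz gives $\mu(\tilde w^2)\ge\mu(w^2)$. ∎

## E Proof of Lemma 3

For any $w$ and any $h\in\mathcal H$, Cauchy–Schwarz gives
$$|a(h)|\le\beta(w)+|\mu(wh)|\le\sqrt{\beta(w)^2+\mu(\tau w^2)/N}\,\sqrt{1+N\mu(h^2/\tau)}.$$
The left side of the lemma is thus at least the right side. The maximum is attained by Assumption 2 and dominated convergence. If it is zero, then $w=0$ gives equality.

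Otherwise, by symmetry of $\mathcal H$, choose a maximizer with $a(h)>0$, and define $J$, $B$ and $w$ as stated. The derivative of the ratio at $h$ toward $h'\in\mathcal H$ is
$$2B\big[a(h'-h)-\mu(w(h'-h))\big]\le0. \tag{9}$$
Hence $\beta(w)=a(h)-\mu(wh)=B(1+J)-BJ=B$. Direct substitution gives $\mu(\tau w^2)/N=B^2J$. The objective at $w$ is $B^2(1+J)=a(h)^2/(1+J)$, which equals the maximum. ∎

## F Proof of Theorem 3

Lemma 1 gives $R^*\le U$, so assume $U>0$.

*Part (ii).* Apply Lemma 3 with $\tau=\sigma^2$ and $N=n$. Since $\mathcal H$ is a product, (9) implies (7) for each customer with $\lambda=nB$. Thus $w_i=w_i^\lambda$. The identity $B=\beta(w)=\frac1n\sum_i\beta_i(w_i)$ then gives (5).

Adding the two instances of (8) that compare $w_i^\lambda$ with $w_i^{\lambda'}$ shows that $\beta_i(w_i^\lambda)$ is nonincreasing in $\lambda$. The root is therefore unique.

*Part (i), Step 1.* We find $\hat q\in\mathcal Q$ and $h\in\mathcal H$ such that, with $\hat\sigma^2=\hat q(1-\hat q)$,
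$$J=n\mu(h^2/\hat\sigma^2)<\infty,\qquad a(h)\ge\sqrt{U(1+J)}. \tag{10}$$
For separable $\mathcal Q$, Lemma 3 gives this with $\hat q=q^\circ$, and $J$ is the ratio in part (iii).

In general, we use the minimax theorem of Fan (1953). It allows an infimum over a convex set and a maximum over a compact convex set to be exchanged, provided the function is convex in the first variable and concave and continuous in the second. The set $\mathcal Q$ is compact in $L^1(\mu)$, and $\beta(w)^2+\mu(w^2q(1-q))/n$ meets these conditions for bounded $w$. Hence some $\hat q\in\mathcal Q$ satisfies
$$U=\inf_{w\text{ bounded}}\{\beta(w)^2+\mu(\hat\sigma^2w^2)/n\}.$$
For $\epsilon>0$, Lemma 3 with $\tau=\hat\sigma^2+\epsilon$ gives $h_\epsilon\in\mathcal H$ with
$$a(h_\epsilon)\ge\sqrt{U\big(1+n\mu(h_\epsilon^2/(\hat\sigma^2+\epsilon))\big)}.$$
Take a sequence $\epsilon\to0$ along which $h_\epsilon$ converges pointwise to some $h\in\mathcal H$. Dominated convergence on the left and Fatou's lemma on the right give (10). In particular, $h=0$ almost everywhere on $\{\hat\sigma=0\}$ with respect to $\mu$.

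*Step 2.* Write $h=(q^+-q^-)/2$ with $q^\pm\in\mathcal Q$. For $s\in(0,1)$ and $t\in[-1,1]$, define
$$q^t=(1-s)\hat q+s\Big(\frac{q^++q^-}2+th\Big)\in\mathcal Q,\qquad \mathcal I=\frac{s^2J}{1-s}.$$
Concavity of $x(1-x)$ gives $q^t(1-q^t)\ge(1-s)\hat\sigma^2$. The revenue $\theta(q^t)$ is affine in $t$ with slope $s\,a(h)$.

Let $\mathbb P_\pm$ be the laws of the sample at $t=\pm1$, and let $\rho=\int\sqrt{d\mathbb P_+d\mathbb P_-}$ be their Hellinger affinity. Then $\rho=\prod_i\rho_i$, where $\rho_i$ is the affinity for customer $i$.

Two Bernoulli laws with means $x$ and $y$ have affinity $\cos(\arcsin\sqrt x-\arcsin\sqrt y)$. The derivative of $\arcsin\sqrt x$ is $1/(2\sqrt{x(1-x)})$, so the two angles at $t=\pm1$ differ by at most $s|h|/(\hat\sigma\sqrt{1-s})$. Using $1-\cos x\le x^2/2$ and integrating over prices gives
$$\sum_i(1-\rho_i)\le\frac{s^2\,n\mu(h^2/\hat\sigma^2)}{2(1-s)}. \tag{11}$$
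The right side equals $\mathcal I/2$, so $\rho\ge1-\mathcal I/2$.

*Step 3.* Suppose an estimator has mean squared error at most $R$ at both $t=\pm1$. The triangle inequality and Cauchy–Schwarz give
$$2s\,a(h)\rho\le\int\Big(|\hat\theta-\theta(q^1)|+|\hat\theta-\theta(q^{-1})|\Big)\sqrt{d\mathbb P_+d\mathbb P_-}\le2\sqrt R.$$
With $\kappa=\sqrt{1+J}$, it follows that
$$\sqrt{R^*/U}\ge s\kappa\,(1-\mathcal I/2). \tag{12}$$
Choose $s=1/(1+\kappa)$. Then $\mathcal I=(\kappa-1)/\kappa$, and the right side of (12) is
$$\frac{\kappa}{1+\kappa}\cdot\frac{\kappa+1}{2\kappa}=\frac12.$$
This proves (i).

*Part (iii).* For $0<J<1/9$, take $s=1-\sqrt J$. Then $\mathcal I\le\sqrt J$, and (12) gives
$$R^*/U\ge(1-\sqrt J)^2(1-\sqrt J/2)^2\ge1-3\sqrt J.$$
For $J=0$, let $s\to1$. For $J\ge1/9$ this bound is trivial.

For the last bound, note that the Fisher information of the sample about $t$ is $s^2n\mu\big(h^2/(q^t(1-q^t))\big)\le\mathcal I$. The van Trees inequality (Gill and Levit, 1995) then says that the Bayes squared error for $t$ is at least $1/(\mathcal I+\mathcal I_0)$. Here $\mathcal I_0$ is the Fisher information of a smooth prior density on $[-1,1]$ that vanishes at the endpoints. The squared cosine prior has $\mathcal I_0<10$. Therefore
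$$R^*\ge\frac{s^2a(h)^2}{\mathcal I+10}\ge\frac{U}{(1-s)^{-1}+10/(s^2J)}\ge U\Big(1-s-\frac{10}{s^2J}\Big).$$
For $J>125$, the choice $s=3J^{-1/3}$ gives $R^*/U\ge1-5J^{-1/3}$. For $J\le125$ the bound is trivial. ∎

## G Proofs of Theorem 4 and Corollary 3

By Theorems 1 and 3(ii), and because each $v_i$ is nonincreasing,
$$U=\inf_{\delta_i>0}\Big\{\Big(\frac1n\sum_i\delta_i\Big)^2+\frac1{n^2}\sum_iv_i(\delta_i)\Big\}.$$
We show that each customer satisfies
$$v(\delta)\ge\chi(4\delta)/16,\qquad v(2\delta)\le\chi(\delta).$$
These give $\Gamma/16\le U\le4\Gamma$, and Theorem 3(i) completes the proof.

*First inequality.* Suppose $\beta(w)\le\delta$. An interval is a difference of two lower sets, so $|\nu(I)|\le2\delta$ by (4). If $a(I)\ge4\delta$, then $\int_Iw\,d\mu\ge a(I)/2$. Cauchy–Schwarz gives $\int_Iw^2d\mu\ge a(I)^2/(4\mu(I))$. Sum over disjoint intervals and multiply by $\sigma^2=1/4$.

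*Second inequality.* Assume $\chi(\delta)<\infty$ and set $z_0=-1$. While $a((z_{k-1},\infty))\ge\delta$, let $z_k$ be the smallest $z$ with $a((z_{k-1},z])\ge\delta$, and put $I_k=(z_{k-1},z_k]$. This produces finitely many blocks, each with $a(I_k\setminus\{z_k\})\le\delta$, and a remainder of mass less than $\delta$.

Let $I_k'=\{z_k\}$ if $a(\{z_k\})\ge\delta$, and let $I_k'=I_k$ otherwise. In both cases $a(I_k')\ge\delta$ and $a(I_k)\le2a(I_k')$. Finiteness of $\chi(\delta)$ implies $\mu(I_k')>0$. Define $w=a(I_k)/\mu(I_k')$ on $I_k'$ and $w=0$ elsewhere. Then $\mu(w^2)/4\le\chi(\delta)$, and $\nu(I_k)=0$ for every $k$.

A lower set consists of whole blocks and an initial part of one further block or of the remainder. There are three cases for that part:

- If it lies in a block with $I_k'=I_k$, both $a$ and $w\mu$ give it mass between $0$ and $2\delta$.
- If it is a proper part of a block with $I_k'=\{z_k\}$, it misses $z_k$, so its $\nu$-mass lies in $[0,\delta]$.
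- If it lies in the remainder, its $\nu$-mass also lies in $[0,\delta]$.

Thus $|\nu(S)|\le2\delta$ for every lower set, and $\beta(w)\le2\delta$ by (4). ∎

*Corollary 3.* If $a_i(I)\ge\delta$, then $a_i(I)/\mu_i(I)\le K^{1/\alpha}\delta^{1-1/\alpha}$. Since $a_i(\mathcal P)\le1$, the same quantity bounds $\chi_i(\delta)$. Taking $\delta_i=n^{-\alpha/(1+\alpha)}$ gives the upper bound.

For sharpness, let every historical policy be uniform on $[\frac12,1]$. Let every target be the symmetric Cantor measure on this interval with contraction ratio $2^{-1/\alpha}$. This measure is singular and has an $\alpha$-Hölder distribution function, so the hypothesis holds for some $K$.

The $2^k$ intervals of generation $k$ each have revenue mass at least $2^{-k-1}$ and historical mass $2^{-k/\alpha}$. Hence $\chi(\delta)\ge\frac14(4\delta)^{1-1/\alpha}$ for $\delta\le\frac12$. At least half the $\delta_i$ are at most twice their mean $\bar\delta$, so
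$$\Gamma\ge\inf_{\bar\delta>0}\{\bar\delta^2+\chi(2\bar\delta)/(2n)\}\ge c_\alpha n^{-2\alpha/(1+\alpha)}$$
for a constant $c_\alpha>0$. ∎

## H Proof of Theorem 5

Fix $\pi$. If $U_L=0$, the revenue is constant on $\mathcal Q$ and is estimated without error. Otherwise apply Lemma 3 with $\tau=\sigma^2$ and $N=n/L$, so that $U_L=B^2(1+J)$.

By (1), $|w|\le2nB/L$. Each centered summand of $\hat\theta_\pi$ is therefore at most $M=4B/L$ in absolute value. By Lemma 1, the total variance is at most $V=B^2J/L$. Bernstein's inequality (Boucheron et al., 2013, Section 2.8) says that such a sum exceeds $\sqrt{2VL}+ML/3$ in absolute value with probability at most $2e^{-L}$. Outside that event,
$$|\hat\theta_\pi-\theta_\pi|\le B\big(\tfrac73+\sqrt{2J}\big)\le B\sqrt{\tfrac{49}9+2}\,\sqrt{1+J}\le3\sqrt{U_L}.$$
A union bound over $\Pi$ proves the first claim.

On the resulting event, the definition of $\hat\pi$ gives $\theta_{\hat\pi}\ge\theta_\pi-6\sqrt{U_L(\pi)}$ for every $\pi$. Since $L\ge1$, Theorem 3 gives $U_L\le LU\le4LR^*$. This proves the second claim.

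For the converse, use the family $q^t$ of Appendix F with $\hat q=q^\circ$, the present $h$, $\kappa=\sqrt{1+J}$ and $s=1/(1+\kappa)\le\frac12$. The revenues at $t=\pm1$ differ by $2s\kappa\sqrt{U_L}\ge\sqrt{U_L}$. Now $n\mu(h^2/\sigma^2)=LJ$, so (11) gives $\sum_i(1-\rho_i)\le L/2$.

Both laws of customer $i$ dominate $1-s$ times the law under $q^\circ$, so $\rho_i\ge\frac12$. Since $1-x\ge4^{-x}$ on $[0,\frac12]$, we obtain $\rho\ge2^{-L}$.

No estimate is at distance less than $\frac12\sqrt{U_L}$ from both revenues. The two error probabilities therefore sum to at least
$$\int\min(d\mathbb P_+,d\mathbb P_-)\ge\rho^2/2,$$
where the inequality is Cauchy–Schwarz. One of them is at least $4^{-L-1}$. ∎
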